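\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{mdframed}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\title{Counting Crossings: A Short Proof of\\ Unsupervised Halfspace Learning in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao and Vempala proved that a halfspace can be learned without labels, in polynomial time, when the data is an unknown affine image of a product of identical symmetric logconcave distributions and a band of mass at least $\eps$ has been removed from one factor. We give a short, elementary proof of their theorem in its full generality. The proof asks whether removing the band lowered the variance. If it did not, the standardized density crosses the original density at most four times. If it did, the standardized density is far from its mirror image and crosses it at most five times. In both cases a moment of order at most five changes by $\mathrm{poly}(\eps)$, and a polynomial re-weighting of the data reads off that moment exactly. The argument needs no monotonicity of moment ratios, no Taylor expansion in a weight parameter, and no separate analysis of nearly centered bands.
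\end{abstract}

\tableofcontents

\section{Introduction}

Consider unlabeled points in $\R^d$ that fall on the two sides of an unknown hyperplane and avoid a band around it. With labels, finding a separating hyperplane is a linear program. Without labels, the empty band is the only evidence, and most one-dimensional projections of the data do not show it. \emph{For which distributions can the band be found efficiently?} Cao and Vempala \cite{CV23} showed that the following class has this property.

\begin{defn}[Affine Product Distribution with $\eps$-Margin \cite{CV23}]\label{def:model}
Let $X_1,\dots,X_d$ be independent, each with the same symmetric logconcave density $q$ of variance one. Suppose that $q$ gives mass at least $\eps$ to each of $(-\infty,a]$, $[a,b]$ and $[b,\infty)$. Let $T$ be $X_1$ conditioned to avoid $[a,b]$, let $\mu$ and $\sigma^2$ be its mean and variance, and let $\hat q$ be the density of $(T-\mu)/\sigma$. Put $P=\hat q\otimes q^{\otimes(d-1)}$ and $u=e_1$. For an invertible matrix $A$ and a vector $c$, the law $\hat P$ of $Az+c$, $z\sim P$, is an \emph{affine product distribution with $\eps$-margin}.
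\end{defn}

After standardization the band is $[a',b']$, where $a'=(a-\mu)/\sigma$ and $b'=(b-\mu)/\sigma$. Let $G$ be the law of $((X_1-\mu)/\sigma,X_2,\dots,X_d)$. For a unit vector $v$, the \emph{distribution with margin normal to $v$}, written $P_v$, is $G$ conditioned on $\langle v,z\rangle\notin[a',b']$. Thus $P=P_u$.

\paragraph{Problem.} The learner receives $\eps,\delta$ and independent samples from $\hat P$, and knows none of $q,a,b,A,c$. It returns a normal vector $n$ in the space of the data. In the coordinates of $P$, this normal is $\tilde u=\pm A^\top n/\|A^\top n\|$. The two sides of the band carry no labels, so we fix the sign by $\langle\tilde u,u\rangle\ge0$. The goal is $d_{TV}(P_{\tilde u},P)\le\delta$.

\subsection{Results and techniques}

We keep the three-step plan of \cite{CV23}, but change the weights and the final step.
\begin{itemize}
\item[(1)] Put the sample in isotropic position.
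\item[(2)] With $w(y)=\|y\|^2-d+1$, average $w(y)y$, $w(y)^2y$ and $w(y)yy^\top$ over the sample.
\item[(3)] If one of the two vectors is long, use its direction. Otherwise use the bottom eigenvector of the matrix.
\end{itemize}
The result is the main theorem of \cite{CV23}, here with an explicit polynomial.

\begin{mdframed}
\begin{thm}[Main]\label{thm:main}
Let $\delta,\xi\in(0,1)$. Given $N=O(d^6\eps^{-91}\delta^{-2}\xi^{-1})$ samples from any affine product distribution with $\eps$-margin, Algorithm~\ref{alg} runs in time $\mathrm{poly}(N,d)$, and with probability at least $1-\xi$ its output satisfies $\sin\angle(\tilde u,u)\le\delta$ and $d_{TV}(P_{\tilde u},P)\le\delta$.
\end{thm}
\end{mdframed}

The sample size in the proof of \cite{CV23} is $O(d^6\eps^{-318}\delta^{-2}\xi^{-1})$, so the shorter argument loses nothing in any parameter. It rests on one statement about densities on the line. Write
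\[
m_k=\int x^k\hat q(x)\,dx,\qquad \kappa=\int x^4q(x)\,dx,\qquad \gamma=10^{-25}\eps^{35}.
\]

\begin{lemma}[Moment Gap]\label{lem:gap}
$\max\{|m_3|,\ |m_5|,\ \kappa-m_4\}\ge\gamma$.
\end{lemma}

Two densities that are far apart in $L^1$ and cross only a few times must differ in a low moment: integrate their difference against a polynomial that vanishes at the crossings. We apply this to $\hat q$ and $q$ when $\sigma\ge1$, and to $\hat q(x)$ and $\hat q(-x)$ when $\sigma<1$.

The main simplification is this choice of cases. The proof in \cite{CV23} divides according to the size of $|a+b|$. For centered bands it proves that a moment ratio is monotone under truncation, by a reduction to exponential densities, and then makes the monotonicity quantitative. A chain of perturbation estimates extends the result to nearly centered bands. We replace all of this by the observation that $\hat q$ and $q$ cross at most four times whenever $\sigma\ge1$, \emph{wherever the band lies}.

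The second simplification is the weight. The three numbers in Lemma~\ref{lem:gap} occur in \cite{CV23} as Taylor coefficients at $\alpha=0$ of moments weighted by $e^{\alpha\|y\|^2}$, and extracting them takes three scales of $\alpha$, remainder bounds and further cases. Our weights produce the three numbers exactly. The final step also needs no comparison of empirical margins.

The only outside result we use, apart from textbook inequalities, is the standard bound on the density and moments of a logconcave variable (Fact~\ref{fact}). The proof includes the error from isotropizing with an empirical covariance, and the passage from angle to TV distance.

\subsection{Related Work}

The closest work is \cite{CV23}, which contains the only earlier proof of the theorem that we know of. Besides the model and the plan of the algorithm, we take one ingredient from it. The sign pattern of $\hat q(x)-\hat q(-x)$, and the quintic that matches it in our case $\sigma<1$, appear in its analysis of the contrastive mean. We reprove what we need. Spectral methods on re-weighted data were used earlier for Gaussian mixtures \cite{BV08}, Independent Component Analysis \cite{GVX14} and Non-Gaussian Component Analysis \cite{TV18}.

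Two of our three statistics are classical. For isotropic data, $\E\, w(y)y$ is the skewness vector of M\'ori, Rohatgi and Sz\'ekely \cite{MRS94}. Up to a multiple of the identity, $\E\, w(y)yy^\top$ is the matrix in Cardoso's fourth-order blind identification \cite{Car89}. Both have been used to find clusters \cite{Lop15,PPV10}. Comparing moments by counting sign changes is also classical \cite{KN63}; see \cite{ENT18} for symmetric logconcave densities. Kalai, Moitra and Valiant \cite{KMV10} used a quantitative form of this method to learn mixtures of two Gaussians, and our Lemma~\ref{lem:cross} follows their idea.

Low moments also drive recent algorithms for truncated Gaussians. Third moments reveal a truncating halfspace \cite{LMZ24,LSSW26}. Moments of order $O(k)$ determine the Gaussian when the boundary of the truncation set lies in the zero set of a polynomial of degree $k$ \cite{VW26}. These arguments use the Gaussian form of the density, whereas here $q$ is unknown.

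\section{Warm-up: Isotropic Data with Exact Moments}

Suppose first that we can compute expectations under $P$ itself. Define
\[
\Phi_1(z)=w(z)z,\qquad \Phi_2(z)=w(z)^2z,\qquad \Phi_3(z)=w(z)zz^\top .
\]

\begin{lemma}[Re-weighted Moments]\label{lem:exact}
For $z\sim P$,
\[
\E\,\Phi_1(z)=m_3u,\qquad \E\,\Phi_2(z)=m_5u,\qquad \E\,\Phi_3(z)=\kappa I-(\kappa-m_4)uu^\top .
\]
\end{lemma}
\begin{proof}
Write $w(z)=z_i^2+W$, where $W=\sum_{j\ne i}(z_j^2-1)$. The variables $z_i$ and $W$ are independent and have mean zero. Hence
\[
\E\, w(z)z_i=\E z_i^3,\qquad \E\, w(z)^2z_i=\E z_i^5,\qquad \E\, w(z)z_i^2=\E z_i^4 .
\]
For $i\ge2$ these are $0$, $0$ and $\kappa$. For $i\neq j$, each monomial of $w(z)z_iz_j$ contains $z_i$ or $z_j$ to the first power, and so has mean zero.
\end{proof}

By Lemma~\ref{lem:gap}, either one of the two vectors is a multiple of $u$ of length at least $\gamma$, or $u$ is the bottom eigenvector of the matrix, with spectral gap at least $\gamma$. It remains to allow for the affine map and for sampling error.

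\section{General Case: Affine Product Distribution with \texorpdfstring{$\eps$}{epsilon}-Margin}

We write $\Eh$ for an average over the sample, and $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. The symbol $\lesssim$ hides an absolute constant.

\subsection{Algorithm}

Algorithm~\ref{alg} uses $O(Nd^2+d^3)$ arithmetic operations and two eigendecompositions of symmetric $d\times d$ matrices.

\begin{algorithm}[ht]
\caption{Unsupervised Halfspace Learning with Polynomial Weights}\label{alg}
\textbf{Input:} points $x^{(1)},\dots,x^{(N)}\in\R^d$ and the parameter $\eps$.
\begin{itemize}
\item (Isotropize) Let $\bar x=\Eh x$ and $\hat\Sigma=\Eh(x-\bar x)(x-\bar x)^\top$. Set $y^{(j)}=\hat\Sigma^{-1/2}(x^{(j)}-\bar x)$.
\item (Re-weight) Compute $v_1=\Eh\,\Phi_1(y)$, $v_2=\Eh\,\Phi_2(y)$ and $M=\Eh\,\Phi_3(y)$.
\item (Select) If $\|v_i\|\ge\gamma/2$ for some $i\in\{1,2\}$, let $v=v_i/\|v_i\|$. Otherwise let $v$ be a unit eigenvector for the smallest eigenvalue of $M$.
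\end{itemize}
\textbf{Return} the unit vector $n$ in the direction of $\hat\Sigma^{-1/2}v$.
\end{algorithm}

\subsection{Analysis}

The next lemma says that the sample averages are accurate. It is proved in Section~\ref{sec:proofs}, together with Lemma~\ref{lem:gap} and the elementary bounds \eqref{eq:params}.

\begin{lemma}[Moment Estimation]\label{lem:est}
Let $\tau,\xi\in(0,1)$ and $N\ge Cd^6\eps^{-18}\tau^{-2}\xi^{-1}$, where $C$ is a large absolute constant. Let $z^{(1)},\dots,z^{(N)}\sim P$ be independent, with sample mean $\bar z$ and sample covariance $S$, and put $y^{(j)}=S^{-1/2}(z^{(j)}-\bar z)$. With probability at least $1-\xi$,
\[
\|S^{-1/2}-I\|\le\tau\qquad\text{and}\qquad \|\Eh\,\Phi_i(y)-\E\,\Phi_i(z)\|\le\tau\quad(i=1,2,3).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $x^{(j)}=Az^{(j)}+c$. Apply Lemma~\ref{lem:est} with $\tau=\gamma\eps^{3/2}\delta/12$, which gives the stated $N$, and assume that its conclusion holds.

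\emph{The affine map.} Since $\hat\Sigma=ASA^\top$, the matrix $U=\hat\Sigma^{-1/2}AS^{1/2}$ is orthogonal. The points computed by the algorithm are $US^{-1/2}(z^{(j)}-\bar z)$, and $A^\top n$ is parallel to $S^{-1/2}U^\top v$. The re-weighting and selection steps commute with orthogonal maps, so we may take $U=I$.

\emph{The angle.} Let $v_\perp$ be the component of $v$ orthogonal to $u$. We claim that $\|v_\perp\|\le2\tau/\gamma$. If $v=v_i/\|v_i\|$, this holds because $\|v_i\|\ge\gamma/2$ and, by Lemma~\ref{lem:exact}, $v_i$ is within $\tau$ of a multiple of $u$. Otherwise $|m_3|,|m_5|<\gamma/2+\tau<\gamma$, so $\kappa-m_4\ge\gamma$ by Lemma~\ref{lem:gap}. We have $M=\kappa I-(\kappa-m_4)uu^\top+\Delta$ with $\|\Delta\|\le\tau$, and the smallest eigenvalue of $M$ satisfies $\lambda\le u^\top Mu\le\kappa-\gamma/2$. Projecting $Mv=\lambda v$ orthogonally to $u$ gives $(\kappa-\lambda)\|v_\perp\|\le\tau$, which proves the claim.

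Since $\|S^{-1/2}v-v\|\le\tau$, the angle $\phi$ between $\tilde u$ and $u$ satisfies
\[
\tan\phi\le\frac{3\tau/\gamma}{1-3\tau/\gamma}\le\frac{\eps^{3/2}\delta}{2}.
\]

\emph{The TV distance.} Write $\tilde u=u\cos\phi+u'\sin\phi$ with $u'$ a unit vector orthogonal to $u$. Let $z\sim G$ and $r=\langle u',z\rangle$, so that $\E|r|\le1$. Given $z_2,\dots,z_d$, the event $\langle\tilde u,z\rangle\in[a',b']$ says that $z_1$ lies between $a'\sec\phi-r\tan\phi$ and $b'\sec\phi-r\tan\phi$. These endpoints are within $(\max\{|a'|,|b'|\}+|r|)\tan\phi$ of $a'$ and $b'$. The density of $z_1$ is at most $\sigma$, because $q\le1$. By \eqref{eq:params}, the symmetric difference of the two bands therefore has $G$-measure at most
\[
2\sigma\bigl(\max\{|a'|,|b'|\}+1\bigr)\tan\phi\le4\eps^{-1/2}\tan\phi\le2\eps\delta .
\]
The complements $B$ and $\tilde B$ of the bands normal to $u$ and $\tilde u$ have the same symmetric difference, and $G(B)\ge2\eps$. Hence
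\[
d_{TV}(P,P_{\tilde u})=1-\frac{G(B\cap\tilde B)}{\max\{G(B),G(\tilde B)\}}\le\frac{G(B\triangle\tilde B)}{G(B)}\le\delta.\qedhere
\]
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

\subsubsection{Logconcave Distributions}

\begin{fact}[{\cite[Lemma 5.5 and Theorem 5.22]{LV07}}]\label{fact}
If a real random variable $X$ has mean zero, variance one and a logconcave density $q$, then $q\le1$, $q(0)\ge1/8$, and $\E|X|^k\le(2k)^k$ for all integers $k\ge1$.
\end{fact}

Our $q$ is also symmetric, so it is nonincreasing in $|x|$, and $|x|q(x)\le1/2$. Concavity of $\log q$ gives
\begin{equation}\label{eq:lc}
q(s)\,q(t+h)\le q(t)\,q(s+h)\qquad(0\le s\le t,\ h\ge0).
\end{equation}
Taking $s=0$ and integrating over $h\ge0$ gives $q(t)\ge2q(0)\,q([t,\infty))\ge q([t,\infty))/4$. In particular,
\begin{equation}\label{eq:iso}
q(x)\ge\eps/8\quad\text{whenever $q$ has mass at least $\eps/2$ on each side of $x$.}
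\end{equation}

Let $p=1-q([a,b])\ge2\eps$ be the surviving mass. Then
\begin{equation}\label{eq:params}
b-a\ge\eps,\qquad |a|,|b|\le\eps^{-1/2},\qquad |\mu|+\sigma\le\eps^{-1/2},\qquad \sigma\ge\eps/3 .
\end{equation}
The first bound follows from $q\le1$, the second from Chebyshev's inequality, and the third from $\mu^2+\sigma^2=\E T^2\le1/p$. For the fourth, $T$ has density at most $1/(2\eps)$, so $|T-\mu|\ge\eps/2$ with probability at least $1/2$.

The density $\hat q$ vanishes on $[a',b']$, and elsewhere it equals
\[
g(x)=\frac{\sigma}{p}\,q(\sigma x+\mu).
\]
With $t=\sigma x+\mu$ we have $(1+|x|)g(x)\le(\sigma+|\mu|+|t|)q(t)/p\le(\eps^{-1/2}+1/2)/(2\eps)$. Also $(1+|x|)q(x)\le3/2$ and $\eps\le1/3$. Therefore
\begin{equation}\label{eq:env}
(1+|x|)\max\{q(x),\hat q(x)\}\le\eps^{-3/2}.
\end{equation}

\subsubsection{Sign Changes}

A \emph{test polynomial} with roots $t_1,\dots,t_k\in\R$, where $0\le k\le5$, is
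\[
\pi(x)=\pm\prod_{i=1}^k\frac{x-t_i}{1+|t_i|}=\sum_{j=0}^5\pi_jx^j .
\]
The normalization ensures that $\sum_j|\pi_j|\le1$.

\begin{lemma}[Few Crossings]\label{lem:cross}
Let $0<\eta\le1\le H$. Suppose that $D:\R\to\R$ satisfies $\int|D|\ge\eta$ and $(1+|x|)|D(x)|\le H$. If $\pi$ is a test polynomial with $\pi D\ge0$ almost everywhere, then
\[
\int\pi D\ge\frac\eta2\Bigl(\frac{\eta}{40H}\Bigr)^5 .
\]
\end{lemma}
\begin{proof}
Let $\rho=\eta/(40H)$. On the interval $|x-t_i|<\rho(1+|t_i|)$ we have $1+|x|\ge(1+|t_i|)/2$, so this interval contributes at most $4\rho H=\eta/10$ to $\int|D|$. The complement of these $k$ intervals thus contributes at least $\eta/2$, and on it $|\pi|\ge\rho^5$. Since $\pi D=|\pi||D|$, the bound follows.
\end{proof}

\subsection{The Moment Gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Reflecting the band changes only the signs of $m_3$ and $m_5$, so assume $|a|\le b$. Then $\mu=-\frac1p\int_{|a|}^bxq(x)\,dx\le0$, and hence $|a'|\le b'$.

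In each of two cases we choose a difference of densities $D$, find a test polynomial with $\pi D\ge0$ almost everywhere, and show that $\int|D|\ge\eta:=\eps^{9/2}/400$. By \eqref{eq:env}, Lemma~\ref{lem:cross} then applies with $H=\eps^{-3/2}$ and gives
\begin{equation}\label{eq:goal}
\int\pi D\ge2\gamma .
\end{equation}

\paragraph{Case 1: $\sigma\ge1$.} Take $D=q-\hat q$.

\emph{Crossings.} Let $x_0=-\mu/\sigma$ be the center of $g$. Suppose that $g(x)<q(x)$, and put $s=|x|$ and $t=|\sigma x+\mu|=\sigma|x-x_0|$. Since $\sigma/p\ge1$, we have $q(t)<q(s)$, so $t>s$. Move $x$ a distance $h$ further from $x_0$, to a point $x'$. Then $|\sigma x'+\mu|=t+\sigma h\ge t+h$ and $|x'|\le s+h$. By \eqref{eq:lc},
\[
g(x')\le\frac\sigma p\,q(t+h)\le\frac{g(x)}{q(x)}\,q(s+h)\le q(x').
\]
So on either side of $x_0$, once $g$ falls below $q$ it never exceeds $q$ again. Hence there is an open interval $J$, possibly unbounded, with $g\ge q$ on $J$ and $g\le q$ almost everywhere else.

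It follows that $D\le0$ on $J\setminus[a',b']$ and $D\ge0$ almost everywhere else. This set consists of at most two intervals. Let $\pi$ be the test polynomial whose roots are their finite endpoints and which is negative exactly on this set. Then $\pi D\ge0$ and $\deg\pi\le4$. If the degree is four, the set is bounded and $\pi$ is positive at infinity. Thus $\pi_4\ge0$ in all cases.

\emph{Distance.} The density $\hat q$ has mass at least $\eps$ on each side of $[a',b']$. If $\int|D|<\eps/2$, then $q$ has mass at least $\eps/2$ on each side, so $D=q\ge\eps/8$ on $[a',b']$ by \eqref{eq:iso}. This interval has length $(b-a)/\sigma\ge\eps^{3/2}$. In either event, $\int|D|\ge\eps^{5/2}/8\ge\eta$.

The moments of $q$ and $\hat q$ agree up to order two, so \eqref{eq:goal} gives
\[
2\gamma\le\pi_4(\kappa-m_4)-\pi_3m_3\le\max\{\kappa-m_4,\ |m_3|\}.
\]

\paragraph{Case 2: $\sigma<1$.} Take $D(x)=\hat q(x)-\hat q(-x)$.

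\emph{Crossings.} If $|a'|<x<b'$, then $\hat q(x)=0$ and $D(x)\le0$. If $0<x<|a'|$ or $x>b'$, then $x$ and $-x$ are both inside $[a',b']$ or both outside it. For such $x$ we have $D(x)\ge0$, since $\mu\le0$ implies $g(x)\ge g(-x)$. As $D$ is odd, $\pi D\ge0$ for the test polynomial that is a positive multiple of $x(x^2-a'^2)(x^2-b'^2)$.

\emph{Distance.} We first show that the mean has moved. Let $\psi(x)=(x-a)(x-b)$, which is negative exactly on $(a,b)$. Then
\[
\E\,\psi(T)\ge\int_{\R\setminus[a,b]}\psi q=\E\,\psi(X_1)+\int_a^b|\psi|q\ge\E\,\psi(X_1)+\frac{\eps^3}{32}.
\]
The last step holds because $q\le1$, so the points of $[a,b]$ at distance at least $\eps/4$ from both ends have mass at least $\eps/2$. On the other hand, $\sigma<1$ and \eqref{eq:params} give
\[
\E\,\psi(T)-\E\,\psi(X_1)=\sigma^2-1+\mu^2-(a+b)\mu\le3\eps^{-1/2}|\mu| .
\]
Hence $2|\mu|\ge\ell:=\eps^{7/2}/48$. Since $\ell\le\eps/2$ and $q\le1$, the bound \eqref{eq:iso} applies throughout $[b,b+\ell]$. Using $2\mu-b\le a$ and the symmetry of $q$, we get
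\[
\int|D|\ge\int_{b'}^\infty D=\Prob(T>b)-\Prob(T<2\mu-b)=\frac{q([b,b+2|\mu|])}{p}\ge\frac{\eps\ell}{8}\ge\eta .
\]

Since $\pi$ is odd and $m_1=0$, \eqref{eq:goal} gives
\[
2\gamma\le2(\pi_3m_3+\pi_5m_5)\le2\max\{|m_3|,\ |m_5|\}.\qedhere
\]
\end{proof}

\subsection{Moment Estimation}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $L=L(z)=\sqrt d+|w(z)|$. Then
\[
1+\|z\|^2=d+w(z)\le\sqrt d\,L\le L^2,
\]
so $\|\Phi_i(z)\|\le L^3$ for each $i$.

\emph{Moments.} Fact~\ref{fact} gives $\E|T|^k\le(2k)^k/p$. Together with $\sigma\ge\eps/3$, this shows that every coordinate of $z\sim P$ has $\E|z_j|^k\lesssim\eps^{-k-1}$ for $k\le12$. In particular, $\E\|z\|^4\lesssim d^2\eps^{-5}$. Next, $w(z)-1=\sum_j(z_j^2-1)$ is a sum of independent centered variables. In its sixth power only $O(d^3)$ terms have nonzero mean, and each of these means is $O(\eps^{-13})$ by H\"older's inequality. Thus $\E L^6\lesssim K^2$, where $K=d^{3/2}\eps^{-13/2}$.

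\emph{Sampling error.} Put $\beta=\sqrt{6/(N\xi)}$ and $\theta=\beta d\eps^{-5/2}$. The choice of $N$ gives
\begin{equation}\label{eq:small}
\theta\sqrt d\,K\le\tau\sqrt{6/C}.
\end{equation}
By Chebyshev's inequality and a union bound, with probability at least $1-\xi$ we have $\|\Eh f-\E f\|\le\beta(\E\|f\|^2)^{1/2}$ for all six functions $f=z,\ zz^\top,\ L^3,\ \Phi_1(z),\ \Phi_2(z),\ \Phi_3(z)$. On this event,
\[
\|\bar z\|+\|S-I\|\lesssim\theta,\qquad \Eh L^3\lesssim K,\qquad \|\Eh\,\Phi_i(z)-\E\,\Phi_i(z)\|\lesssim\theta K .
\]

\emph{Isotropization error.} By \eqref{eq:small}, $\theta\sqrt d$ is smaller than any given constant once $C$ is large. So $\|S^{-1/2}-I\|\lesssim\theta$, and each sample point satisfies $\|y-z\|\lesssim\theta(1+\|z\|)$. Consequently
\[
\|y-z\|+|w(y)-w(z)|\lesssim\theta(1+\|z\|^2)\le\theta\sqrt d\,L\le L .
\]
Each $\Phi_i(z)$ is a product of at most three factors among $w(z)$, $z$ and $z^\top$. Each factor has size at most $L$, and changes by $O(\theta\sqrt d\,L)$ when $z$ is replaced by $y$. Hence $\|\Phi_i(y)-\Phi_i(z)\|\lesssim\theta\sqrt d\,L^3$. Averaging over the sample and adding the sampling error gives
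\[
\|\Eh\,\Phi_i(y)-\E\,\Phi_i(z)\|\lesssim\theta\sqrt d\,K .
\]
Both conclusions now follow from \eqref{eq:small} for large enough $C$.
\end{proof}

\section{Discussion and Future Directions}

Removing a band from a symmetric logconcave density always changes one of its first five standardized moments by a polynomial amount, and this alone makes the band learnable. Several questions remain.
\begin{itemize}
\item \textbf{Sharper Bounds.} We chose each estimate for brevity. The experiments in \cite{CV23} point to a far smaller sample complexity. What is the correct power of $\eps$ in Lemma~\ref{lem:gap}?
\item \textbf{Four Moments.} The fifth moment is used only when $\sigma<1$. Is $|m_3|+|m_4-\kappa|$ always at least $\mathrm{poly}(\eps)$?
\item \textbf{Asymmetric Distributions.} Cao and Vempala ask whether the symmetry of $q$ can be dropped. Our comparison of $\hat q$ with its mirror image depends on symmetry, so the proof here does not settle their question.
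\end{itemize}

\begin{thebibliography}{LSSW26}

\bibitem[BV08]{BV08}
S.~C. Brubaker and S.~Vempala.
Isotropic PCA and affine-invariant clustering.
In \emph{FOCS}, 2008.

\bibitem[Car89]{Car89}
J.-F. Cardoso.
Source separation using higher order moments.
In \emph{ICASSP}, 1989.

\bibitem[CV23]{CV23}
X.~Cao and S.~Vempala.
Contrastive moments: Unsupervised halfspace learning in polynomial time.
In \emph{NeurIPS}, 2023. arXiv:2311.01435.

\bibitem[ENT18]{ENT18}
A.~Eskenazis, P.~Nayar and T.~Tkocz.
Sharp comparison of moments and the log-concave moment problem.
\emph{Advances in Mathematics}, 334, 2018. arXiv:1801.07597.

\bibitem[GVX14]{GVX14}
N.~Goyal, S.~Vempala and Y.~Xiao.
Fourier PCA and robust tensor decomposition.
In \emph{STOC}, 2014.

\bibitem[KMV10]{KMV10}
A.~T. Kalai, A.~Moitra and G.~Valiant.
Efficiently learning mixtures of two Gaussians.
In \emph{STOC}, 2010.

\bibitem[KN63]{KN63}
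S.~Karlin and A.~Novikoff.
Generalized convex inequalities.
\emph{Pacific Journal of Mathematics}, 13, 1963.

\bibitem[LMZ24]{LMZ24}
J.~H. Lee, A.~Mehrotra and M.~Zampetakis.
Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians.
In \emph{FOCS}, 2024.

\bibitem[Lop15]{Lop15}
N.~Loperfido.
Vector-valued skewness for model-based clustering.
\emph{Statistics \& Probability Letters}, 99:230--237, 2015.

\bibitem[LSSW26]{LSSW26}
H.~Liu, D.~N. Sridharan, D.~Steurer and M.~Wiedmer.
Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity.
arXiv:2606.27298, 2026.

\bibitem[LV07]{LV07}
L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures \& Algorithms}, 30(3):307--358, 2007.

\bibitem[MRS94]{MRS94}
T.~F. M\'ori, V.~K. Rohatgi and G.~J. Sz\'ekely.
On multivariate skewness and kurtosis.
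\emph{Theory of Probability and Its Applications}, 38:547--551, 1994.

\bibitem[PPV10]{PPV10}
D.~Pe\~na, F.~J. Prieto and J.~Viladomat.
Eigenvectors of a kurtosis matrix as interesting directions to reveal cluster structure.
\emph{Journal of Multivariate Analysis}, 101:1995--2007, 2010.

\bibitem[TV18]{TV18}
Y.~S. Tan and R.~Vershynin.
Polynomial time and sample complexity for non-Gaussian component analysis: Spectral methods.
In \emph{COLT}, 2018.

\bibitem[VW26]{VW26}
A.~V\'ari-Kakas and M.~Wiedmer.
A general approach to polynomial-time truncated learning via low-degree moments.
arXiv:2612.08812, 2026.

\end{thebibliography}

\end{document}
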